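\documentclass[a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\Jl}{\underline{\mathcal{J}}}
\newcommand{\Ju}{\overline{\mathcal{J}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\spn}{span}

\title[Best possible functional bounds for the optimal cost]
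{Best possible functional bounds for the optimal cost of time-periodic
parabolic problems with constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, it is determined how closely a posteriori estimates of functional type can
enclose the optimal cost of a time-periodic parabolic control problem. By such estimates we
mean semicontinuous formulas that hold on every domain and use only Friedrichs' constant and
inner products of the target, the trial functions and the trial fluxes. The target is a desired
state or a desired gradient with finitely many Fourier modes. New minorants and majorants are
derived, whose parameters are two matrices acting on the Fourier coefficients and whose gap is
quadratic in the residuals. For constant coefficients and at least two space dimensions, no
estimate of functional type improves on their optimized values, whatever the trial spaces are.
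Two consequences are proved under the same assumptions. Every majorant of functional type for
the $L^2$-error of the control is at least a fixed multiple of its best approximation error
in $H^1$. Moreover, for suitable desired states and trial spaces, all enclosures obtained mode
by mode are wider than the best one by a factor exponential in the number of modes.
\end{abstract}

\maketitle

\section{Introduction}

In this work, we ask for the best guaranteed bounds on the optimal cost of a time-periodic
parabolic optimization problem that can be extracted from a given discretization. Upper bounds
(majorants) were derived by Langer, Repin and Wolfmayr \cite{LRW}. Wolfmayr \cite{W} added lower
bounds (minorants) and a second cost functional, whose target is a desired gradient. These bounds
are called sharp because they reproduce the optimal cost when the exact solution and its fluxes
are inserted. This says nothing about their quality on finite element spaces, and it leaves open
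whether another formula would do better with the same information.

Functional a posteriori estimates go back to the hypercircle method \cite{PS} and are
presented in \cite{Repin}. For elliptic optimal control, we refer to \cite{GHR} for majorants
and to \cite{Mali,Wnote} for minorants of the cost. The estimates hold on all domains and
for all conforming approximations. For constant coefficients, they see the problem only through
Friedrichs' constant and finitely many $L^2$ inner products. We take this property, together with
semicontinuity, as the definition of an estimate of functional type. Bounds that use more, such
as elementwise Poincar\'e inequalities or elliptic regularity, are outside this class.

We answer the question for both cost functionals and for targets with finitely many Fourier
modes. First, a family of bounds is derived for variable coefficients. It contains two
free matrices of order $4N+2$, where $N$ is the highest mode. Its gap is quadratic in the
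residuals, whereas the majorant of \cite{LRW,W} overestimates the cost by a term of first order.
Our main result, Theorem~\ref{thm:main}, concerns constant coefficients and space dimensions
$d\ge2$. It states that every number between the optimized minorant and the optimized majorant is
a limit of exact optimal costs of problems on rectangular boxes whose inner products converge to
the given ones. Hence no estimate of functional type can exclude any of these numbers. This holds
for arbitrary trial spaces, and not only asymptotically or up to a constant.

Under the same assumptions, the result settles two points raised by \cite{W}. It is observed
there that the error majorant decreases with order $h$, although the $L^2$-error is of order $h^2$.
We prove that every majorant of functional type suffers from this loss. Furthermore, the bounds in
\cite{LRW,W} are evaluated separately for each Fourier mode, since the optimality system decouples.
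We show that the best bounds do not decouple. For specially constructed desired states and trial
spaces, treating the modes separately costs a factor exponential in $N$.

Several of our tools are known. Optimality with respect to given information is the subject of
\cite{GW} for linear functionals and of \cite{Lehmann} for eigenvalues. Error equalities for
reaction-diffusion problems can be found in \cite{AP}. That the error in the cost is of second
order in the residuals underlies \cite{BKR}, and guaranteed output bounds with a quadratic gap
are given for Poisson's equation in \cite{SBHP}. Semidefinite bounds for differential equations
based on moments appear in \cite{BC}. Our multipliers are an instance of the S-procedure
\cite{PT}. The idea of proving tightness by passing to Gram matrices and interpolating them comes
from the performance estimation of optimization methods \cite{THG}. The closest result there is
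\cite[Theorem~3.1]{BHG}, which interpolates given vectors by an arbitrary matrix of bounded norm
and its transpose. Here the interpolating operators must be the gradient and the divergence on an
actual domain. We are not aware of an earlier optimality theorem for bounds on optimal costs. The
proofs below do not rely on these references.

The paper is organized as follows. Section~\ref{sec:problems} introduces optimization problems
I and II. The new bounds are derived in Section~\ref{sec:bounds}, and their optimality is proved
in Section~\ref{sec:optimal}. Section~\ref{sec:control} treats the error of the control, and
Section~\ref{sec:modes} the roles of the Fourier modes and of the fluxes.
Section~\ref{sec:conclusions} contains some final remarks.

\section{The two optimization problems and preliminary results}
\label{sec:problems}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, let $T>0$ and $\omega=2\pi/T$.
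The state $y$ and the control $u$ are related by
\begin{equation}\label{eq:state}
 \sigma\,\partial_ty-\dv(\nu\nabla y)=u\ \text{ in }\Omega\times(0,T),\qquad
 y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y(T),
\end{equation}
where $\sigma,\nu\in L^\infty(\Omega)$, $\sigma\ge\underline\sigma>0$ and $\nu\ge\underline\nu>0$.
For $\lambda>0$, optimization problems I and II consist in minimizing
\[
 \frac12\|y-y_d\|^2+\frac\lambda2\|u\|^2\qquad\text{and}\qquad
 \frac12\|\nabla y-\bg_d\|^2+\frac\lambda2\|u\|^2,
\]
respectively, subject to \eqref{eq:state}. In both cases, the minimum is denoted by $\cJ^*$.
To treat them together, we set $(a,b)=(1,0)$ and $\bg_d=0$ in problem I, and $(a,b)=(0,1)$ and
$y_d=0$ in problem II. We write $V=H^1_0(\Omega)$ and fix a constant $C_F$ with
$\|v\|\le C_F\|\nabla v\|$ for all $v\in V$.

\subsection{Preliminaries}

Throughout, the target is a trigonometric polynomial in time of degree at most $N$. The optimal
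state and control then have the same form, because truncating their Fourier series preserves
\eqref{eq:state} and does not increase the cost. General targets are discussed in
Remark~\ref{rem:tail}. Expanding in the $L^2(0,T)$-orthonormal cosine and sine basis, we regard
all functions as functions on $\Omega$ with $m=2N+1$ components. The time derivative becomes a
skew-symmetric matrix $D$, and $-D^2=k^2\omega^2$ on the $k$th mode. State and adjoint state
together have $n=2m$ components.

All $L^2$ inner products and norms are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.
Matrices act on the component index, $\|z\|_P^2=\langle Pz,z\rangle$, $\sym P=(P+P^T)/2$, and
$|\cdot|$ is the Euclidean or spectral norm.

It will be useful to vary a function and its gradient independently. Let
$\HH=L^2(\Omega)\times L^2(\Omega)^d$, with elements $z=(z^0,z^1)$. We identify $v\in V$ with
$(v,\nabla v)\in\HH$. For $z\in\HH^n$, $\bw\in H(\dv,\Omega)^n$ and a symmetric positive
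semidefinite matrix $S$, we define
\[
 \cD(\bw,z)=\langle\dv\bw,z^0\rangle+\langle\bw,z^1\rangle,\qquad
 \cQ_S(z)=\|z^0\|_S^2-C_F^2\|z^1\|_S^2 .
\]
For a single component, we write $\cD$ and $\cQ=\cQ_1$. Integration by parts and Friedrichs'
inequality give
\begin{equation}\label{eq:DQ}
 \cD(\bw,z)=0\quad\text{and}\quad\cQ_S(z)\le0\qquad\forall\,z\in V^n.
\end{equation}

\subsection{The optimality system}

We introduce $f=(y_d,0)$, $\bg=(\bg_d,0)$ and the symmetric matrices
\[
 \sM=\begin{pmatrix}aI&\sigma D\\-\sigma D&-\lambda^{-1}I\end{pmatrix},\qquad
 \sK=\begin{pmatrix}bI&-\nu I\\-\nu I&0\end{pmatrix}.
\]
For $Y,z\in\HH^n$, we set
\begin{align*}
 \cA(Y,z)&=\langle\sM Y^0,z^0\rangle+\langle\sK Y^1,z^1\rangle,&
 \cR(Y,z)&=\cA(Y,z)-\langle f,z^0\rangle-\langle\bg,z^1\rangle,\\
 \ell(Y)&=\tfrac12\langle f,f-Y^0\rangle+\tfrac12\langle\bg,\bg-Y^1\rangle,&
 \cL(Y)&=\ell(Y)+\tfrac12\cR(Y,Y).
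\end{align*}
On $V^n$, the functional $\cL$ is the Lagrange functional after the control has been eliminated
by $u=-\lambda^{-1}p$, where $p$ is the adjoint state. Hence the optimal pair $X=(y,p)\in V^n$
satisfies
\begin{equation}\label{eq:kkt}
 \cR(X,z)=0\quad\forall\,z\in V^n,\qquad\qquad\cJ^*=\cL(X)=\ell(X).
\end{equation}
The symmetry of $\cA$ yields
\begin{equation}\label{eq:sym}
 \ell(Y)+\tfrac12\cR(Y,z)=\ell(z)+\tfrac12\cR(z,Y)\qquad\forall\,Y,z\in\HH^n.
\end{equation}

For problems I and II, respectively, let
\[
 E_0=\begin{pmatrix}0&-\lambda I\\-I&0\end{pmatrix}\qquad\text{and}\qquad
 E_0=\begin{pmatrix}I&0\\-\underline\nu I&-I\end{pmatrix}.
\]
The first choice is modeled on the test functions in \cite{LRW}. In problem I, we have
$\sym(E_0\sM)=0$ and $E_0\sK=\operatorname{diag}(\lambda\nu I,\nu I)$. In problem II,
\[
 \sym(E_0\sM)=\begin{pmatrix}0&0\\0&\lambda^{-1}I\end{pmatrix},\qquad
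 \sym(E_0\sK)=\begin{pmatrix}I&-\frac12\underline\nu I\\
 -\frac12\underline\nu I&\underline\nu\nu I\end{pmatrix}.
\]
In both cases, $\sym(E_0\sM)\succeq0$ and $\sym(E_0\sK)\succeq c_0I$ with
$c_0=c_0(\lambda,\underline\nu)>0$. Therefore,
\begin{equation}\label{eq:coercive}
 \cA(z,E_0^Tz)\ge c_0\|z^1\|^2\qquad\forall\,z\in\HH^n .
\end{equation}

An approximation $\Xi=(\eta,\zeta)\in V^n$ and a flux $\Theta\in H(\dv,\Omega)^n$ have the
residuals
\[
 r=\sM\Xi-f-\dv\Theta,\qquad\bs=\sK\nabla\Xi-\bg-\Theta .
\]
For problem I, these are the four residuals of \cite{W}, up to signs. They satisfy
\begin{equation}\label{eq:res}
 \cR(\Xi,z)-\cD(\Theta,z)=\langle r,z^0\rangle+\langle\bs,z^1\rangle\qquad\forall\,z\in\HH^n .
\end{equation}
Choosing $z=E_0^T(\Xi-X)$ and using \eqref{eq:DQ}, \eqref{eq:kkt} and \eqref{eq:coercive},
we obtain
\begin{equation}\label{eq:stab}
 c_0\|\nabla(X-\Xi)\|\le|E_0|\,\big(C_F\|r\|+\|\bs\|\big).
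\end{equation}

\section{Guaranteed two-sided bounds for optimization problems I and II}
\label{sec:bounds}

Let $E,S\in\R^{n\times n}$, where $S$ is symmetric positive semidefinite, and let
$E_\pm=E\pm\frac12I$. We call $(E,S)$ \emph{admissible} if
\[
 P_0=\sym(E\sM)+S\qquad\text{and}\qquad P_1=\sym(E\sK)-C_F^2S
\]
are positive definite, uniformly in $\Omega$. An example is $(E_0,S_0)$ with
$S_0=c_0(2C_F^2)^{-1}I$. In general, $E$ and $S$ couple different Fourier modes.

For $\Xi,\chi\in V^n$ and $\Theta\in H(\dv,\Omega)^n$, consider on $\HH^n$ the functionals
\begin{equation}\label{eq:H}
 \cH_\pm(Y)=\pm\ell(Y)+\cR(Y,E^TY-E_\mp^T\Xi)-\cD(E_\pm\Theta,Y)+\cQ_S(Y-\Xi-\chi).
\end{equation}
By \eqref{eq:DQ} and \eqref{eq:kkt}, we have $\cH_\pm(X)\le\pm\cJ^*$. Now let $Y=\Xi+e$, so that
$E^TY-E_\mp^T\Xi=E^Te\pm\frac12\Xi$. Applying \eqref{eq:sym} with $z=\Xi$, and then
\eqref{eq:res}, leads to
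\begin{align*}
 \cH_\pm(Y)&=\pm\cL(\Xi)+\cA(e,E^Te)+\cR(\Xi,E_\pm^Te)-\cD(\Theta,E_\pm^Te)+\cQ_S(e-\chi)\\
 &=\pm\cL(\Xi)+\cQ_S(\chi)+\|e^0\|_{P_0}^2+\langle E_\pm r-2S\chi,e^0\rangle
 +\|e^1\|_{P_1}^2+\langle E_\pm\bs+2C_F^2S\nabla\chi,e^1\rangle .
\end{align*}
For admissible $(E,S)$, completing the squares gives
\begin{equation}\label{eq:minH}
 \min_{Y\in\HH^n}\cH_\pm(Y)=\pm\cL(\Xi)-\Psi_\pm
\end{equation}
with the computable quantities
\[
 \Psi_\pm=\tfrac14\|E_\pm r-2S\chi\|_{P_0^{-1}}^2
 +\tfrac14\|E_\pm\bs+2C_F^2S\nabla\chi\|_{P_1^{-1}}^2-\cQ_S(\chi).
\]

\begin{theorem}\label{thm:bounds}
For all admissible $(E,S)$, all $\Xi,\chi\in V^n$ and all $\Theta\in H(\dv,\Omega)^n$,
\[
 \cJ^\ominus:=\cL(\Xi)-\Psi_+\ \le\ \cJ^*\ \le\ \cL(\Xi)+\Psi_-=:\cJ^\oplus .
\]
For $(E,S)=(E_0,S_0)$ and $\chi=0$, we have
\begin{equation}\label{eq:gap}
 \cJ^\oplus-\cJ^\ominus\le c_0^{-1}\big(|E_0|+\tfrac12\big)^2\big(C_F^2\|r\|^2+\|\bs\|^2\big).
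\end{equation}
\end{theorem}
\begin{proof}
Combine $\cH_\pm(X)\le\pm\cJ^*$ with \eqref{eq:minH}. For \eqref{eq:gap}, use
$P_0\succeq c_0(2C_F^2)^{-1}I$ and $P_1\succeq\frac12c_0I$.
\end{proof}

\begin{remark}\label{rem:order}
The residuals vanish for $\Xi=X$ and $\Theta=\sK\nabla X-\bg$. For a smooth solution and flux,
piecewise linear and lowest-order Raviart--Thomas approximations therefore give a gap $O(h^2)$.
In comparison, the majorant of \cite{LRW,W} for problem I and a control $v$ is at least
\[
 \tfrac12\big(\|\eta-y_d\|+\sqrt2\,C_F\,\varepsilon\big)^2+\tfrac\lambda2\|v\|^2,
 \qquad\varepsilon=\|\nabla(y(v)-\eta)\|.
\]
It thus exceeds the cost of $v$ by at least $(\sqrt2-1)C_F\|y(v)-y_d\|\,\varepsilon$, which is of
first order.
\end{remark}

\section{Optimality of the two-sided bounds}
\label{sec:optimal}

From now on, \emph{$\sigma$ and $\nu$ are constant}. Let $V_h\subset V$ and
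$W_h\subset H(\dv,\Omega)$ be arbitrary finite dimensional spaces. We define
\[
 \Jl=\sup\cJ^\ominus\qquad\text{and}\qquad\Ju=\inf\cJ^\oplus,
\]
taken over all admissible $(E,S)$, all $\Xi,\chi\in V_h^n$ and all $\Theta\in W_h^n$.

\subsection{Estimates of functional type}

We fix $d$, $\sigma$, $\nu$, $\lambda$, $T$, $N$, $C_F$, the dimensions of $V_h$ and $W_h$, and one
of the two problems. A \emph{configuration} consists of a bounded Lipschitz domain on which
Friedrichs' inequality holds with $C_F$, a target, and bases $(v_i)$ of $V_h$ and $(\bw_i)$ of
$W_h$. Its \emph{data} $G$ are the $L^2$ Gram matrices of the two lists
\[
 U=\big((v_i),\ (\dv\bw_i),\ y_d\big)\qquad\text{and}\qquad
 Z=\big((\nabla v_i),\ (\bw_i),\ \bg_d\big),
\]
where the target contributes all its Fourier coefficients. Thus $G$ contains all mass, stiffness
and coupling matrices and all load vectors.

A \emph{minorant of functional type} is a lower semicontinuous function $\Phi$ of the data such
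that $\Phi(G)\le\cJ^*$ for every configuration. A \emph{majorant of functional type} is upper
semicontinuous and satisfies $\Phi(G)\ge\cJ^*$. No particular form of $\Phi$ is assumed.

Every guaranteed bound that is a continuous expression in these inner products is of functional
type once the coefficient vectors of its trial functions are fixed, regardless of how these
vectors were found. This covers the bounds for problem I in \cite{LRW,W}. Optimizing over trial
functions and parameters preserves the required semicontinuity. For fixed $(E,S)$ and fixed
coefficient vectors, $\cJ^\ominus$ and $\cJ^\oplus$ are linear in $G$. Hence $\Jl$ and $\Ju$
are of functional type.

\subsection{Compatible spaces and problems on boxes}

We call a finite dimensional space $\Gamma$ with $V_h\subset\Gamma\subset\HH$ \emph{compatible} if
\[
 \cQ(z)\le0\quad\text{and}\quad\cD(\bw,z)=0\qquad\forall\,z\in\Gamma,\ \bw\in W_h .
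\]
For instance, $V_h$ is compatible. In general, $z^1$ need not be the gradient of $z^0$.

On a compatible space, $\|z^1\|$ is a norm. By \eqref{eq:coercive}, there is thus a unique
\emph{Galerkin solution} $Y_\Gamma\in\Gamma^n$ with $\cR(Y_\Gamma,z)=0$ for all $z\in\Gamma^n$.
We set $\cJ_\Gamma=\ell(Y_\Gamma)$. In particular, $\cJ_{V_h}$ is the discrete optimal cost of the
multiharmonic finite element method. Diagonalizing $\|z^0\|^2$ with respect to $\|z^1\|^2$ yields
a basis
\begin{equation}\label{eq:svd}
 (\vartheta_j\varphi_j,\bpsi_j),\qquad 0\le\vartheta_j\le C_F,\qquad j=1,\dots,n_\Gamma,
\end{equation}
of $\Gamma$, where both $(\varphi_j)$ and $(\bpsi_j)$ are orthonormal.

The next result shows that each of these Galerkin solutions is a limit of exact solutions.

\begin{proposition}\label{prop:boxes}
Let $\Gamma$ be compatible and $Y=Y_\Gamma$. For large $R$, there are configurations on the boxes
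$\Omega_R=(0,\pi C_F)\times(0,R)^{d-1}$, with lists $U_R,Z_R$ and exact solutions $X_R$, such that
the Gram matrices of $(U_R,X_R)$ and $(Z_R,\nabla X_R)$ converge to those of $(U,Y^0)$ and
$(Z,Y^1)$ as $R\to\infty$.
\end{proposition}
\begin{proof}
We extend $(\varphi_j)$ and $(\bpsi_j)$ from \eqref{eq:svd} to orthonormal bases of finite
dimensional spaces $\mathcal U$ and $\mathcal Z$ containing the entries of $U$ and $Z$,
respectively. For $j>n_\Gamma$, we set $\vartheta_j=0$.

All Dirichlet eigenvalues of $-\Delta$ on $\Omega_R$ exceed $C_F^{-2}$, so Friedrichs' inequality
holds there with $C_F$. Among them are the numbers $C_F^{-2}+\pi^2(i^2+d-2)/R^2$, $i\ge1$, which
become dense in $[C_F^{-2},\infty)$. Hence we can choose orthonormal eigenfunctions $\phi_j$ on
$\Omega_R$, one for each $\varphi_j$, with eigenvalues $\vartheta_{j,R}^{-2}$ such that
$0<\vartheta_{j,R}\to\vartheta_j$. The fields $\vartheta_{j,R}\nabla\phi_j$ are orthonormal. We
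define linear maps on $\mathcal U$ and $\mathcal Z$ by
\[
 I_0\varphi_j=\phi_j\ \text{ for all }j,\qquad
 I_1\bpsi_j=\vartheta_{j,R}\nabla\phi_j\ \text{ for }j\le n_\Gamma,
\]
and by taking orthonormal divergence-free fields as $I_1\bpsi_j$ for $j>n_\Gamma$. Such fields
exist since $d\ge2$, and they are orthogonal to all $\nabla\phi_j$. Thus $I_0$ and $I_1$ are
isometries.

We need two constructions. First, for $z=\sum_jc_j(\vartheta_j\varphi_j,\bpsi_j)\in\Gamma$, let
$z_R=\sum_jc_j\vartheta_{j,R}\phi_j\in H^1_0(\Omega_R)$. Then
\begin{equation}\label{eq:lift1}
 \nabla z_R=I_1z^1,\qquad\|z_R-I_0z^0\|\to0 .
\end{equation}
Second, let $(\bw,q)\in\mathcal Z\times\mathcal U$ satisfy
$\langle q,z^0\rangle+\langle\bw,z^1\rangle=0$ for all $z\in\Gamma$. This means that
$\langle\bw,\bpsi_j\rangle=-\vartheta_j\langle q,\varphi_j\rangle$ for $j\le n_\Gamma$. We set
\[
 \bw_R=-\sum_j\vartheta_{j,R}^2\langle q,\varphi_j\rangle\nabla\phi_j
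 +\sum_{j>n_\Gamma}\langle\bw,\bpsi_j\rangle I_1\bpsi_j
\]
and obtain
\begin{equation}\label{eq:lift2}
 \dv\bw_R=I_0q,\qquad
 \|\bw_R-I_1\bw\|^2=\sum_j(\vartheta_{j,R}-\vartheta_j)^2\langle q,\varphi_j\rangle^2\to0 .
\end{equation}

The new trial functions are obtained by applying \eqref{eq:lift1} to the $v_i$ and
\eqref{eq:lift2} to the pairs $(\bw_i,\dv\bw_i)$. They are linearly independent for large $R$.
The new target is $I_0y_d$ or $I_1\bg_d$.

It remains to identify $X_R$. Applying \eqref{eq:lift1} to the components of $Y$ gives an
approximation $\Xi_R$. Since $\sM$ and $\sK$ are constant, the components of
$(\sK Y^1-\bg,\sM Y^0-f)$ lie in $\mathcal Z\times\mathcal U$. By the Galerkin equations,
\eqref{eq:lift2} applies to them and gives a flux $\Theta_R$. The residuals of $(\Xi_R,\Theta_R)$
are
\[
 r=\sM(\Xi_R-I_0Y^0),\qquad\bs=I_1(\sK Y^1-\bg)-\Theta_R,
\]
and their norms tend to zero. The constants in \eqref{eq:stab} do not depend on $R$. Therefore,
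$\|X_R-I_0Y^0\|+\|\nabla X_R-I_1Y^1\|\to0$. As $I_0$ and $I_1$ are isometries, the Gram matrices
converge as claimed.
\end{proof}

\subsection{The best minorant and the best majorant}

We now show that the bounds of Theorem~\ref{thm:bounds} exclude every number that is not the value
of a compatible space.

\begin{proposition}\label{prop:dual}
For every $\alpha\in[\Jl,\Ju]$, there is a compatible space $\Gamma$ with $\cJ_\Gamma=\alpha$.
\end{proposition}
\begin{proof}
\emph{Step 1: a convex set of Gram matrices.} With $Y\in\HH^n$ we associate the Gram matrices of
$(U,Y^0)$ and $(Z,Y^1)$. Since the $L^2$ spaces are infinite dimensional, the set $\cG$ of these
pairs consists of all pairs of positive semidefinite matrices with leading blocks $G$. It is
closed and convex. The functional $\ell$ is an affine function on $\cG$, and so is
\begin{equation}\label{eq:kappa}
 \kappa(Y)=\cR(Y,E^TY+z)-\cD(\bw,Y)+\sum_i\cQ(c_i\cdot Y-z_i)
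\end{equation}
for any $E\in\R^{n\times n}$, $z\in V_h^n$, $\bw\in W_h^n$ and finitely many
$(c_i,z_i)\in\R^n\times V_h$. The functions \eqref{eq:kappa} form a convex cone $\mathcal K$.

Every Galerkin solution $Y_\Gamma$ satisfies $\kappa\le0$ for all $\kappa\in\mathcal K$. Conversely,
suppose that $Y$ satisfies all these inequalities. Since $(E,z,\bw)$ may be replaced by its
negative, the first two terms in \eqref{eq:kappa} vanish for all $E$, $z$ and $\bw$. Hence
$V_h+\spn\{Y_1,\dots,Y_n\}$ is compatible, and $Y$ is its Galerkin solution. The values
$\cJ_\Gamma$ therefore form the set $\ell(\cG_0)$, where $\cG_0\subset\cG$ is defined by
$\kappa\le0$ for all $\kappa\in\mathcal K$.

Let $\kappa_0(Y)=\cR(Y,E_0^TY)+\cQ_{S_0}(Y)$. This function belongs to $\mathcal K$, and its
quadratic part is coercive on $\HH^n$ because $(E_0,S_0)$ is admissible. Its sublevel sets in $\cG$
are therefore compact. So $\cG_0$ is nonempty, compact and convex, and $\ell(\cG_0)$ is an interval
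$[\alpha_-,\alpha_+]$. It suffices to prove $\Jl\ge\alpha_-$ and $\Ju\le\alpha_+$.

\emph{Step 2: separation.} Let $\alpha<\alpha_-$. The open sets $\{\kappa>0\}$ cover the compact set
$\{\ell\le\alpha,\ \kappa_0\le0\}$. Hence there are $\kappa_1,\dots,\kappa_j\in\mathcal K$ such
that the convex set
\[
 (\ell-\alpha,\kappa_0,\dots,\kappa_j)(\cG)+[0,\infty)^{j+2}
\]
does not contain the origin. It is closed, since $\kappa_0$ has compact sublevel sets. A linear
functional separating it strictly from the origin has nonnegative coefficients. We thus find
$\theta\ge0$ and $\kappa'\in\mathcal K$ with $\theta(\ell-\alpha)+\kappa'\ge1$ on $\cG$. We add
$\varepsilon(\ell-\alpha+\kappa_0)$ with a small $\varepsilon>0$ and divide by $\theta+\varepsilon$.
This yields $\kappa\in\mathcal K$ and $\delta>0$ with
\begin{equation}\label{eq:cert}
 \ell(Y)+\kappa(Y)\ge\alpha+\delta\big(1+\|Y^0\|^2+\|Y^1\|^2\big)\qquad\forall\,Y\in\HH^n .
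\end{equation}
Adding a small multiple of $\cR(Y,Y)$ to $\kappa$ preserves \eqref{eq:cert} with a smaller $\delta$
and shifts $E$ by a multiple of $I$. We may therefore assume that $E_+$ and $E_-$ are invertible.

\emph{Step 3: identification with a minorant.} Let $C$ be the matrix with rows $c_i^T$ and let
$S=C^TC$. Let $\xi=C^\dagger(z_i)_i\in V_h^n$, where $C^\dagger$ is the pseudoinverse. The vector
$(c_i\cdot\xi-z_i)_i$ and its gradient are pointwise orthogonal to the range of $C$. Together with
\eqref{eq:DQ}, this gives
\[
 \sum_i\cQ(c_i\cdot Y-z_i)=\cQ_S(Y-\xi)+\sum_i\cQ(c_i\cdot\xi-z_i)\le\cQ_S(Y-\xi).
\]
We define $\Xi,\chi\in V_h^n$ and $\Theta\in W_h^n$ by $z=-E_-^T\Xi$, $\bw=E_+\Theta$ and
$\chi=\xi-\Xi$. Comparing \eqref{eq:H} with \eqref{eq:kappa} shows that $\cH_+\ge\ell+\kappa$. The
quadratic part of $\cH_+$ is $\|Y^0\|_{P_0}^2+\|Y^1\|_{P_1}^2$, so \eqref{eq:cert} forces
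$P_0,P_1\succeq\delta I$. Hence $(E,S)$ is admissible, and \eqref{eq:minH} gives
$\cJ^\ominus=\min\cH_+\ge\alpha$. This proves $\Jl\ge\alpha_-$.

The same argument with $-\ell$ in place of $\ell$, and with $z=-E_+^T\Xi$, $\bw=E_-\Theta$ and
$\cH_-$, proves $\Ju\le\alpha_+$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider optimization problem I or II with constant $\sigma$ and $\nu$, $d\ge2$, and a target of
degree at most $N$. For every configuration with data $G$ and every $\alpha\in\R$, the following
are equivalent:
\begin{enumerate}
\item[(i)] $\Jl\le\alpha\le\Ju$;
\item[(ii)] $\alpha=\cJ_\Gamma$ for a compatible space $\Gamma$;
\item[(iii)] there are configurations on boxes whose data converge to $G$ and whose exact optimal
costs converge to $\alpha$.
\end{enumerate}
Every minorant of functional type satisfies $\Phi(G)\le\Jl$, and every majorant of functional type
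satisfies $\Phi(G)\ge\Ju$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:dual} shows that (i) implies (ii). Proposition~\ref{prop:boxes} and
\eqref{eq:kkt} show that (ii) implies (iii). If (iii) holds, we apply Theorem~\ref{thm:bounds} on the
boxes with fixed $(E,S)$ and fixed coefficient vectors. The bounds are linear in the data, so
passing to the limit gives $\cJ^\ominus\le\alpha\le\cJ^\oplus$, and hence (i).

Finally, let $\Phi$ be a minorant of functional type, and let $G_R$ be the data from (iii) for
$\alpha=\Jl$. Then $\Phi(G)\le\liminf\Phi(G_R)\le\Jl$. Majorants are treated in the same way.
\end{proof}

\begin{remark}
The set $\cG_0$ is described by linear equations and three linear matrix inequalities. Hence $\Jl$
and $\Ju$ are the values of two semidefinite programs. A cheaper option is to fix $\Xi$, $\Theta$
and $\chi=0$. Then $\Psi_\pm$ is convex in $(E,S)$ and involves only the $n\times n$ Gram matrices
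of $r$ and $\bs$, so the size of the remaining problem does not depend on the mesh.
\end{remark}

\section{Guaranteed upper bounds for the error of the control}
\label{sec:control}

In \cite{W}, the gap between majorant and minorant is used to bound the squared error of an
approximate control $v\in V_h^m$ in a norm that dominates $(\lambda/2)^{1/2}\|u-v\|$. Even with the
gap \eqref{eq:gap}, this gives only order $h$ for piecewise linear elements. One might hope to
recover the order $h^2$ of the $L^2$-error by a direct estimate. The next theorem rules this out.

\begin{theorem}\label{thm:barrier}
Under the assumptions of Theorem~\ref{thm:main}, let $\Phi$ be an upper semicontinuous function of
the data with $\Phi(G)\ge\min_{v\in V_h^m}\|u-v\|$ for every configuration, where $u$ is the optimal
control. Then
\[
 \Phi(G)\ge c\min_{v\in V_h^m}\|\nabla(u-v)\|
\]
for every configuration. The constant $c>0$ depends only on $\sigma,\nu,\lambda,T,N$ and $C_F$.
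\end{theorem}
\begin{proof}
Let $\tilde V=V_h+\spn\{X_1,\dots,X_n\}$, equipped with the inner product
$\langle\nabla\cdot,\nabla\cdot\rangle$. We may assume $\tilde V\ne V_h$. Let $(e_j)$ be an
orthonormal basis of the orthogonal complement of $V_h$ in $\tilde V$. It has at most $n$ elements.
We write $\Lambda_jz=\langle\nabla z,\nabla e_j\rangle$ and $\Lambda=(\Lambda_j)_j$, acting
componentwise. Then $|\Lambda p|=\min_{v\in V_h^m}\|\nabla(p-v)\|$.

We choose orthonormal functions $\varphi_j$ orthogonal to $\tilde V$ and to the entries of $U$, and
orthonormal fields $\bpsi_j$ orthogonal to $\nabla\tilde V$ and to the entries of $Z$. For
$1\le\beta\le2$, the space
\[
 \Gamma_\beta=\Big\{(z,\nabla z)+\sqrt\beta\sum_j(\Lambda_jz)\,(C_F\varphi_j,\bpsi_j):
 z\in\tilde V\Big\}
\]
is compatible: the added terms vanish on $V_h$ and change neither $\cQ$ nor $\cD(\bw,\cdot)$ for
$\bw\in W_h$. Its Galerkin solution corresponds to the function
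$X_\beta=(y_\beta,p_\beta)\in\tilde V^n$ with
\begin{equation}\label{eq:beta}
 \cA(X_\beta-X,z)+\beta\sum_j\Lambda_jz\cdot(C_F^2\sM+\sK)\Lambda_jX_\beta=0
 \qquad\forall\,z\in\tilde V^n .
\end{equation}
The $L^2$-distance of the adjoint part of this Galerkin solution from $V_h^m$ is at least
$C_F|\Lambda p_\beta|$. This distance is a continuous function of the Gram matrices, since the
$v_i$ are linearly independent. Proposition~\ref{prop:boxes}, upper semicontinuity and
$u=-\lambda^{-1}p$ therefore give
\begin{equation}\label{eq:Phi}
 \Phi(G)\ge\lambda^{-1}C_F\,|\Lambda p_\beta|\qquad\forall\,\beta\in[1,2].
\end{equation}

It remains to compare $\Lambda p_\beta$ with $\Lambda p$. For $x=(x_j)$ with $x_j\in\R^n$, let
$Bx=\Lambda\xi$, where $\xi\in\tilde V^n$ solves
$\cA(\xi,z)=\sum_j\Lambda_jz\cdot(C_F^2\sM+\sK)x_j$ for all $z\in\tilde V^n$. The linear map $B$
acts on a space of dimension at most $n^2$. By \eqref{eq:coercive},
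\[
 |B|\le c_1:=c_0^{-1}|E_0|\,|C_F^2\sM+\sK|.
\]
Equation \eqref{eq:beta} implies $(I+\beta B)\Lambda X_\beta=\Lambda X$, and hence
\[
 \det(I+\beta B)\,\Lambda X_\beta=\operatorname{adj}(I+\beta B)\,\Lambda X .
\]
The right-hand side is a polynomial in $\beta$ of degree less than $n^2$, with value $\Lambda X$ at
$\beta=0$. The value of such a polynomial at zero is bounded by a constant $c_2(n)$ times its
maximum on $[1,2]$. Applying this to the components that belong to the adjoint state yields
\[
 |\Lambda p|\le c_2(n)\,(1+2c_1)^{n^2}\sup_{1\le\beta\le2}|\Lambda p_\beta| .
\]
Together with \eqref{eq:Phi}, this proves the theorem.
\end{proof}

\section{Fourier modes and fluxes in the multiharmonic discretization}
\label{sec:modes}

\subsection{Optimization problem I}

Let $a_k=1+\lambda\sigma^2\omega^2k^2$, and let $y_{d,k}$ collect the coefficients of the $k$th mode
of $y_d$. For $\mu>0$, the upper left block of $(\sM+\mu\sK)^{-1}$ is the inverse of the Schur
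complement $(1+\lambda\nu^2\mu^2)I-\lambda\sigma^2D^2$. In the basis \eqref{eq:svd}, the Galerkin
system splits with respect to $j$. With $\mu_j=\vartheta_j^{-2}$, we obtain
\begin{equation}\label{eq:spectral}
 \cJ_\Gamma=\frac12\sum_{k=0}^N\Big(\|y_{d,k}\|^2
 -\sum_{j:\,\vartheta_j>0}\frac{|\langle y_{d,k},\varphi_j\rangle|^2}{a_k+\lambda\nu^2\mu_j^2}\Big).
\end{equation}
The same formula with the Dirichlet eigenpairs $(\mu_j,\varphi_j)$ of $-\Delta$ gives
$\cJ^*=\sum_k\cJ_k^*$.

We call a minorant \emph{modewise} if it is a sum of lower semicontinuous functions $\Phi_k(G)$
with $\Phi_k(G)\le\cJ_k^*$ for all configurations. Modewise majorants are defined analogously. Note
that each $\Phi_k$ may use all the data. For example, Theorem~\ref{thm:bounds} gives modewise
bounds if $E$ and $S$ do not couple different modes. The following theorem shows that the coupling
cannot be dispensed with.

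\begin{theorem}\label{thm:modes}
Consider problem I under the assumptions of Theorem~\ref{thm:main}. Let $z\in V$ with $\|z\|=1$ and
$\Delta z\in L^2(\Omega)$ not be an eigenfunction of $-\Delta$, and let $V_h=\spn\{z\}$ and
$W_h=\spn\{\nabla z\}$. There is $c>0$ such that, for every sufficiently large even $N$, some
desired state of degree $N$ satisfies
\[
 \Ju-\Jl\le(3/4)^{N/2},
\]
while every modewise majorant exceeds every modewise minorant by at least $cN^{-4}$.
\end{theorem}
\begin{proof}
Let $N=2M$. We define real numbers $b_k$ by the partial fraction expansion
\[
 \Pi(x):=\frac1{a_M+x}\prod_{k=M+1}^{2M}\frac{a_k-a_M}{a_k+x}=\sum_{k=M}^{2M}\frac{b_k}{a_k+x}.
\]
Then $b_M=1$. Since $a_k\le4a_M$ for $k\le2M$, we have $0\le\Pi(x)\le(3/4)^M$ for $x\ge0$.
For $M\le k\le2M$, we choose the $k$th cosine coefficient of $y_d$ as
\[
 \sqrt{b_k}\,z\quad\text{if }b_k\ge0,\qquad\qquad
 \sqrt{\lambda\nu^2|b_k|/a_k}\;\Delta z\quad\text{if }b_k<0 .
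\]
All other coefficients are zero.

Let $\Gamma$ be compatible, with basis \eqref{eq:svd}. For $\vartheta_j>0$, set
$z_j=\langle z,\varphi_j\rangle$ and $x_j=\lambda\nu^2\mu_j^2$. From $z\in\Gamma$, we get
$\sum_jz_j^2=1$ and $\langle\nabla z,\bpsi_j\rangle=z_j/\vartheta_j$. Since $\cD(\nabla z,\cdot)$
vanishes on $\Gamma$, it follows that $\langle\Delta z,\varphi_j\rangle=-\mu_jz_j$. For $b_k<0$,
we have
\[
 \frac{|b_k|}{a_k}\,\frac{x_j}{a_k+x_j}=\frac{|b_k|}{a_k}+\frac{b_k}{a_k+x_j}.
\]
Hence \eqref{eq:spectral} becomes
\[
 2\cJ_\Gamma=\|y_d\|^2-\sum_{k:\,b_k<0}\frac{|b_k|}{a_k}-\sum_jz_j^2\,\Pi(x_j).
\]
Only the last sum depends on $\Gamma$, and it lies in $[0,(3/4)^M]$. Theorem~\ref{thm:main} now
gives the first assertion.

By Proposition~\ref{prop:boxes} with $\Gamma=V_h$, the two bounds for the mode $M$ enclose both
$\cJ_M^*$ and the $M$th term of $\cJ_{V_h}$. Let $\varrho$ be the spectral measure of $z$ for the
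Dirichlet Laplacian, and let $F_M(\mu)=a_M\lambda\nu^2\mu^2/(a_M+\lambda\nu^2\mu^2)$. By
\eqref{eq:spectral}, the difference of these two values is
\[
 \frac1{2a_M^2}\Big(\int F_M\,d\varrho-F_M\big(\|\nabla z\|^2\big)\Big).
\]
By monotone convergence, the expression in brackets tends to
$\lambda\nu^2(\|\Delta z\|^2-\|\nabla z\|^4)$ as $M\to\infty$. This limit is positive because $z$
is not an eigenfunction. The gaps of the other modes are nonnegative, and $a_M=O(N^2)$. This proves
the second assertion.
\end{proof}

Next we compute the best minorant when no fluxes are available.

\begin{proposition}\label{prop:fluxI}
For problem I under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:apriori}
 \Jl\ge\frac12\sum_{k=0}^N\Big(1-\frac1{a_k+\lambda\nu^2C_F^{-4}}\Big)\|y_{d,k}\|^2 .
\end{equation}
If $W_h=\{0\}$, equality holds for every $V_h$.
\end{proposition}
\begin{proof}
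The inequality follows from Theorem~\ref{thm:main} and \eqref{eq:spectral}, since
$\mu_j\ge C_F^{-2}$. Now let $W_h=\{0\}$. We take an $L^2$-orthonormal basis $(\varphi_i)$ of $V_h$
with mutually orthogonal gradients. We extend it to an orthonormal basis $(\varphi_j)$ of the span
of $V_h$ and the coefficients of $y_d$. Since $\|\nabla\varphi_i\|\ge C_F^{-1}$, there are
orthonormal fields $\bpsi_j$ with $\langle\nabla\varphi_i,\bpsi_j\rangle=\delta_{ij}/C_F$ for all
$\varphi_i\in V_h$ and all $j$. The fields $\nabla\varphi_i-\bpsi_i/C_F$ are then orthogonal to all
$\bpsi_j$. Hence the pairs $(C_F\varphi_j,\bpsi_j)$ and $(0,\nabla\varphi_i-\bpsi_i/C_F)$ span a
compatible space. For this space, \eqref{eq:spectral} equals the right-hand side of
\eqref{eq:apriori}.
\end{proof}

Thus, without fluxes, refining $V_h$ does not improve the best lower bound at all.

\begin{remark}\label{rem:tail}
For a general square integrable target, let $\mathcal E_N$ be the squared norm of its modes $k>N$.
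In both problems, these modes add a number in $[0,\mathcal E_N/2]$ to the optimal cost, where
$\mathcal E_N/2$ is the cost of not controlling them. In problem I, their contribution is at least
the sum in \eqref{eq:apriori} taken over $k>N$, and it is strictly less than $\mathcal E_N/2$ if
$\mathcal E_N>0$. For a guaranteed minorant, this sum should therefore replace the term
$\mathcal E_N/2$ used in \cite[Section~5]{W}.
\end{remark}

\begin{remark}
In Examples 1 and 2 of \cite{W}, all Fourier coefficients of $y_d$ are multiples of the first
eigenfunction of the unit square, whose eigenvalue is $\mu_1=C_F^{-2}$. For these special targets,
truncated at any $N$, \eqref{eq:apriori} gives $\Jl=\cJ^*$. Moreover, if $\mu_{1,h}$ is the first
discrete eigenvalue, then \eqref{eq:spectral} yields
\[
 \Ju-\Jl\ge\cJ_{V_h}-\cJ^*\ge\frac12\sum_{k=0}^N\|y_{d,k}\|^2
 \Big(\frac1{a_k+\lambda\nu^2\mu_1^2}-\frac1{a_k+\lambda\nu^2\mu_{1,h}^2}\Big).
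\]
For piecewise linear elements on uniform grids, $\mu_{1,h}-\mu_1$ is of exact order $h^2$. So the
order in Remark~\ref{rem:order} cannot be improved in general.
\end{remark}

\subsection{Optimization problem II}

For the stationary mode of problem II, the roles of the two trial spaces are reversed.

\begin{proposition}
Consider problem II under the assumptions of Theorem~\ref{thm:main}, with $N=0$ and
$\bg_d=\nabla z_d$ for some $z_d\in V_h$. Then $\Jl=\cJ_{V_h}$ for every $W_h$. That is, the discrete
optimal cost is a guaranteed lower bound, and no flux improves it.
\end{proposition}
\begin{proof}
Let $(y,p)$ be the Galerkin solution for a compatible space $\Gamma$. Testing the first equation
with $y-\nu p-z_d\in\Gamma$ gives $y=z_d+\nu p$. The second equation then says that $p$ maximizes
\[
 -\nu\langle\bg_d,z^1\rangle-\frac{\nu^2}2\|z^1\|^2-\frac1{2\lambda}\|z^0\|^2
\]
over $z\in\Gamma$. The maximum equals $-\frac\nu2\langle\bg_d,p^1\rangle=\cJ_\Gamma$. It is smallest
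for $\Gamma=V_h$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusions and outlook}
\label{sec:conclusions}

For constant coefficients, $d\ge2$ and targets with finitely many Fourier modes, we have identified
the best minorant and the best majorant of functional type for both cost functionals of \cite{W}.
They follow from integration by parts and Friedrichs' inequality, provided that the optimality
system is tested with arbitrary combinations of the Fourier coefficients of the error. Any further
improvement requires additional information about the domain or the mesh. The same is true for any
bound on the error of the control that has the $L^2$ order.

For variable coefficients, the bounds of Theorem~\ref{thm:bounds} remain guaranteed and have a
quadratic gap, but we have not proved their optimality, because Proposition~\ref{prop:boxes} uses
that $\sM$ and $\sK$ are constant. The targets in Theorem~\ref{thm:modes} are designed to produce
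cancellation between the modes. How much the coupling gains for targets from applications remains
to be studied numerically.

\end{document}
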